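# Local Steps with Linear Speedup in the Geometry of Sign Methods: Minimax Rates for Stochastic Convex Problems up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Local step methods try to benefit from sequential local updates and from averaging over workers at the same time. For smooth convex problems in Euclidean geometry this is known to be impossible in the worst case: with identical workers, the better of minibatch and single-machine training is already optimal up to logarithms. We show that it is possible in the geometry of sign methods, where the losses are convex and smooth in the $\ell_\infty$ norm and the noise has known coordinatewise variance bounds. For $n\ge2$ workers, $T$ rounds and $\tau$ stochastic gradients per worker and round, we determine the high-dimensional minimax error up to logarithmic factors, at every level of noise and of uniform gradient heterogeneity. The rate has a new regime of order $\tau^{-1/3}T^{-1}$, in which local steps can beat both baselines polynomially. With unit problem constants, and at least $1/\varepsilon$ gradients per worker, reaching accuracy $\varepsilon$ with the optimal number of samples takes $\min\{\sqrt{n/\varepsilon},1/\varepsilon\}$ rounds, up to logarithms. The upper bound uses local sign momentum with a dead zone and one all-reduce per round. The lower bound covers all randomized algorithms whose queries and output stay in a bounded box.

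## 1 Introduction

We consider $n$ workers that jointly solve

$$
\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi). \tag{1}
$$

The workers communicate $T$ times. Between two communications, each of them computes at most $\tau$ stochastic gradients of its own loss.

There are two simple ways to spend this budget. A *minibatch* method evaluates all gradients of a round at one point. It obtains the statistical rate $1/\sqrt{n\tau T}$, known as linear speedup, but takes only $T$ steps. A *single-machine* method takes $\tau T$ steps but ignores the other workers. Local step methods aim to combine the two advantages. In Euclidean geometry, however, Woodworth et al. (2021) proved that for identical smooth convex losses no algorithm improves on the better baseline by more than logarithmic factors.

Recent practice pairs local steps with non-Euclidean updates. Yu et al. (2024) combine them with sign momentum and report gains in GPT-2 pre-training. They point to the term $\sigma\sqrt{d/(\tau n)}\,T^{-1/4}$ in their Theorem 3 as evidence of both a local step benefit and linear speedup. A batch of size $\tau n$ would reduce the noise by the same factor, so this term does not separate local steps from minibatching.

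Sign methods are steepest descent for the $\ell_\infty$ norm. Their natural assumptions are $\ell_\infty$-smoothness (Balles et al., 2020) and coordinatewise variance bounds (Bernstein et al., 2018). The Euclidean impossibility result does not apply under these assumptions, which leads us to ask:

*In the geometry of sign methods, can local steps save communication while keeping linear speedup, and by how much?*

### 1.1 Contributions

We answer this question for convex losses, up to logarithmic factors. Let $L$ be the $\ell_\infty$-smoothness constant, and let $D$ bound the $\ell_\infty$ norm of a minimizer. Let $\sigma$ bound the sum of the known coordinatewise noise levels, and let $\delta\in[0,\infty]$ bound $\|\nabla f_i-\nabla f\|_1$. Define

$$
\mathcal R:=\min\Big\{LD^2,\ \ \frac{LD^2}{\tau T}+\frac{\sigma D}{\sqrt{n\tau T}}+\min\Big\{\frac{LD^2}{T^2},\frac{\delta D}{T}\Big\}+\mathcal N\Big\}, \tag{2}
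$$

$$
\mathcal N:=\min\Big\{\frac{LD^2}{T},\ \frac{(L\sigma^2D^4)^{1/3}}{\tau^{1/3}\,T},\ \frac{\sigma D}{\sqrt{\tau T}}\Big\}.
$$

(a) We give a method with expected error $O(\mathcal R\log^4(2d\tau T))$ that all-reduces one vector per round (Theorem 1).

(b) We prove a lower bound $\Omega(\mathcal R/\log^2(2n\tau T))$ for $n\ge2$. It holds in polynomially large dimension for every randomized algorithm with bounded queries and output (Theorem 2).

(c) It follows that the Euclidean dichotomy fails, even for identical workers. For example, take $L=D=\sigma=1$ and $n=\tau=T$. Both baselines have worst-case error $\tilde\Omega(T^{-1})$, while the minimax error is $\tilde\Theta(T^{-4/3})$.

(d) We identify the communication cost of linear speedup. If each worker computes at least $LD^2/\varepsilon$ gradients in total, the cost at accuracy $\varepsilon$ is $\min\{\sqrt{nLD^2/\varepsilon},\,LD^2/\varepsilon\}$ rounds, up to logarithms (Corollary 1). Without local steps it is $\tilde\Theta(LD^2/\varepsilon)$.

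### 1.2 Related work

*Intermittent communication.* We use the oracle model of Woodworth et al. (2018). For identical workers, with all constants measured in the Euclidean norm, the rate of Woodworth et al. (2021) is

$$
\frac{LD^2}{\tau^2T^2}+\frac{\sigma D}{\sqrt{n\tau T}}+\min\Big\{\frac{LD^2}{T^2},\frac{\sigma D}{\sqrt{\tau T}}\Big\},
$$

up to logarithms and truncation at $LD^2$. Under unrestricted heterogeneity, accelerated minibatch SGD is optimal among zero-respecting methods (Woodworth et al., 2020; Patel et al., 2024). ProxSkip (Mishchenko et al., 2022) uses local steps to match the round complexity of accelerated gradient descent. Further benefits are known under second-order similarity (Patel et al., 2026), which we do not assume.

*Optimization in $\ell_\infty$ geometry.* In high dimension, $\ell_\infty$-smooth minimization cannot be accelerated beyond $1/T$, up to logarithms (Guzmán and Nemirovski, 2015). This remains true with many parallel queries (Diakonikolas and Guzmán, 2019). Sherman (2017) bypassed a related barrier for bilinear problems through area convexity. His coordinate weights are the closest precursor of the adaptive scales used here. These works do not address the interaction between local steps and noise that produces $\mathcal N$.

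*Techniques.* Our global step is optimistic gradient descent (Rakhlin and Sridharan, 2013) with AdaGrad step sizes (Duchi et al., 2011) and anytime averaging (Cutkosky, 2019). The inner averaging is of conditional gradient type, as in Lan and Zhou (2016). The median device goes back to Nemirovski and Yudin (1983). Our key inequality, Lemma 4, is motivated by the pathwise martingale inequalities of Acciaio et al. (2013) and Beiglböck and Siorpaes (2015).

The lower bound uses hidden directions (Nemirovski, 1994; Diakonikolas and Guzmán, 2019), randomly masked gradients (Arjevani et al., 2023; Woodworth et al., 2021), and alternating chains (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). Its new element is a grouping of the hidden directions into blocks whose size depends on the noise.

## 2 Local sign momentum with a dead zone

Throughout, products, quotients, maxima and medians of vectors act coordinatewise, and $\Pi$ clips each coordinate to $[-D,D]$. We fix

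$$
\rho:=480D,\qquad \omega:=\frac{LD}{d\tau T},\qquad s:=\frac{\sigma}{LD\sqrt\tau},\qquad \Lambda:=\log_2(2d\tau T).
$$

For a threshold $\theta\ge0$ and a scale $W>0$, define the softened sign

$$
\mathcal S_W(c):=\operatorname{sign}(c)\,\min\Big\{1,\frac{(|c|-2\theta)_+}{2W}\Big\}. \tag{3}
$$

It vanishes on the *dead zone* $[-2\theta,2\theta]$ and equals the ordinary sign for large $|c|$.

---

**Algorithm 1** (one phase)

**Require:** $y\in[-D,D]^d$; integers $R,K,J$ with $KJ\le\tau$; vectors $\theta\ge0$ and $w>0$.

1. Set $x_0=x_0^{(i)}=y$, $\hat z_0=0$, $b_0=\omega\mathbf 1$ and $W_0^{(i)}=w$.
2. *Round 0.* Worker $i$ draws $J$ batches of $K$ stochastic gradients at $y$, and sets $m_0^{(i)}$ to the median of the batch means. All-reduce the mean $p_0$ of all $nKJ$ gradients.
3. For $t=1,\dots,R$:
   - *Global step.* With $\eta_t=D/b_{t-1}$, set
   $$z_t=\Pi(\hat z_{t-1}-\eta_tp_{t-1}),\qquad x_t=(1-\tfrac1t)x_{t-1}+\tfrac1tz_t.$$
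   - *Local steps.* Worker $i$ sets $x^{(i)}_{t,0}=(1-\frac1t)x^{(i)}_{t-1}+\frac1tz_t$ and $c^1=\dots=c^J=0$. For $k=1,\dots,K$, it draws independent stochastic gradients $\tilde g^1,\dots,\tilde g^J$ at $x^{(i)}_{t,k-1}$ and updates
   $$c^l\leftarrow(1-\tfrac1K)c^l+\tfrac1K(\tilde g^l-m^{(i)}_{t-1}),\qquad l=1,\dots,J,$$
   $$e^{(i)}_{t,k}=-\mathcal S_{W^{(i)}_{t-1}}\big(\operatorname{median}_l c^l\big),\qquad x^{(i)}_{t,k}=x^{(i)}_{t,0}+\frac{\rho}{tk}\sum_{k'\le k}e^{(i)}_{t,k'}.$$
   - *Local buffers.* With $\bar e^{(i)}_t=\frac1K\sum_ke^{(i)}_{t,k}$, set $x^{(i)}_t=x^{(i)}_{t,K}$ and
   $$m^{(i)}_t=m^{(i)}_{t-1}-W^{(i)}_{t-1}\bar e^{(i)}_t,\qquad W^{(i)}_t=\max\{W^{(i)}_{t-1},\,|m^{(i)}_t-m^{(i)}_0|\}.$$
   - *All-reduce.* Compute the mean $p_t$ of all $nKJ$ gradients of the round, and set
   $$\hat z_t=\Pi(\hat z_{t-1}-\eta_tp_t),\qquad b_t=\sqrt{b_{t-1}^2+(p_t-p_{t-1})^2}.$$
4. **Return** $x_R$.

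---

Unlike the method of Yu et al. (2024), this one applies sign momentum in the local steps. Each worker also keeps its offset from the global model:

$$
x^{(i)}_t-x_t=\frac\rho t\sum_{t'\le t}\bar e^{(i)}_{t'}. \tag{4}
$$

Since $\|z_t\|_\infty\le D$ and $\|e^{(i)}_{t,k}\|_\infty\le1$, all iterates lie in $[-481D,481D]^d$.

*Algorithm instances.* Let $\sigma_j$ be the noise level of coordinate $j$. We use three instances.

- **(A) Minibatch.** Run one phase with $y=0$, $R=T-1$, $K=1$ and $J=\tau$, and with every $e^{(i)}_{t,k}$ replaced by $0$.
- **(B) With a dead zone.** Let $J$ be the smallest odd integer with $2^J\ge2d\tau T^3$, and let $K=\lfloor\tau/J\rfloor$. Set
$$\theta_j=\frac{4\sigma_j}{\sqrt K},\qquad \kappa=50\max\{s,T^{-3/2}\}^{-1/3},\qquad w_j=\kappa\theta_j+\omega.$$
Run $P=\lceil\log_2T\rceil$ phases with $R=\lfloor T/P\rfloor-1$. The first phase uses $y=0$, and each later phase uses the previous output.
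- **(C) Without a dead zone.** Run one phase with $y=0$, $R=T$, $K=\tau$, $J=1$, $\theta=0$ and $w_j=\sigma_j\sqrt{T/\tau}+\omega$. Skip round 0 and set $m_0^{(i)}=p_0=0$. Return $\frac1n\sum_ix^{(i)}_T$.

*Role of the dead zone.* The regret of the global step is governed by the quadratic variation of each gradient coordinate. The local steps earn this quantity back, while the final offsets (4) remain of order $D\Lambda/R$. A worker that reacts to its own noise, however, pays a cost that averaging over workers does not reduce. The dead zone suppresses these reactions. Changes below the noise level are left to the global step, which sees the unbiased mean of all samples.

## 3 Convergence analysis

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. All proofs are in the Appendix.

**Assumption 1.** Each $f_i$ is convex and differentiable on $\mathbb R^d$, with $\|\nabla f_i(x)-\nabla f_i(y)\|_1\le L\|x-y\|_\infty$. The average $f$ has a minimizer $x_*$ with $\|x_*\|_\infty\le D$. We put $f_*=f(x_*)$.

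**Assumption 2.** Each query uses a fresh independent sample and returns an unbiased estimate of $\nabla f_i(x)$. For all $i$ and $x$, its $j$-th coordinate has variance at most $\sigma_j^2$, where $\sum_j\sigma_j\le\sigma$.

**Assumption 3.** For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|_1\le\delta$. The value $\delta=\infty$ is allowed.

Algorithms are given $L,D,\delta,\sigma$ and $\sigma_1,\dots,\sigma_d$. The *error* of an output $\hat x$ is $\mathbb Ef(\hat x)-f_*$.

### 3.1 Upper bound

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $T\ge2$, instance (A) has error*
$$\lesssim\ \frac{\Lambda LD^2}{T}+\frac{\sigma D}{\sqrt{n\tau T}}.$$

*(b) If $T\ge6$, $\tau\ge J$ and $s\le1$, instance (B) has error*
$$\lesssim\ \Lambda^4\Big(\frac{LD^2}{\tau T}+\frac{LD^2}{T^2}+\frac{(L\sigma^2D^4)^{1/3}}{\tau^{1/3}T}+\frac{\sigma D}{\sqrt{n\tau T}}\Big).$$

*(c) If $\delta\le LD$, instance (C) has error*
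$$\lesssim\ \frac{\Lambda^2LD^2}{\tau T}+\frac{\Lambda\delta D}{T}+\frac{\sigma D}{\sqrt{\tau T}}.$$

*For all parameter values, one of these instances or the output $0$, selected from the parameters alone, has error $\lesssim\Lambda^4\mathcal R$.*

**Remark 1.** Part (b) is the main bound. Its optimization terms improve on the minibatch rate $1/T$, and its last term has full linear speedup. It does not use Assumption 3.

### 3.2 Lower bound

We allow any algorithm in which each worker makes at most $\tau$ sequential queries to its own oracle per round. A query may depend on shared randomness, on everything any worker saw in earlier rounds, and on the worker's own answers in the current round. Message sizes are unrestricted. The algorithm is *$B$-bounded* if its queries and output lie in $[-B,B]^d$. The algorithms of Theorem 1 are $481D$-bounded.

**Theorem 2.** *Let $n\ge2$ and $B\ge D$. There is a $d_0$, polynomial in $n,\tau,T$ and $B/D$, such that the following holds for $d\ge d_0$. For every $B$-bounded randomized algorithm, some problem satisfying Assumptions 1–3 forces*

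$$
\mathbb Ef(\hat x)-f_*\ \gtrsim\ \frac{\mathcal R}{\log^2(2n\tau T)}.
$$

*Moreover, already for identical workers:*

- *a $B$-bounded algorithm that fixes all queries of a round at its start has worst-case error $\gtrsim LD^2/(T\log(2T))$;*
- *an algorithm that uses only one worker has worst-case error $\gtrsim\min\{LD^2,\sigma D/\sqrt{\tau T}\}$.*

For $B=481D$ and $d=d_0$, we have $\Lambda\lesssim\log(2n\tau T)$. The two theorems therefore match up to logarithms.

**Remark 2.** The noise term can be written as

$$
\mathcal N=\max_{M\in[1,T]}\ \min\Big\{\frac{M\,LD^2}{T^2},\ \frac{\sigma D}{\sqrt{M\tau T}}\Big\}.
$$

The choice $M=1$ gives the Euclidean term of Woodworth et al. (2021). In the hard instance, $M$ is, up to logarithms, the number of disjoint blocks of coordinates. Every block can have curvature $L$, because $\ell_\infty$-smoothness allows the curvature to move from one block to the next. The noise budget has to be divided among the blocks. Balancing the two effects gives the cube root.

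### 3.3 Rounds needed for linear speedup

**Corollary 1.** *In the setting of Theorems 1 and 2, let $\varepsilon:=\sigma D/\sqrt{n\tau T}$ be the statistical accuracy of the sample budget. Suppose that $LD^2/(\tau T)\le\varepsilon\le LD^2$, and put*

$$
T_*:=\min\big\{\sqrt{nLD^2/\varepsilon},\ LD^2/\varepsilon\big\}.
$$

*If $T\ge T_*$, error $O(\Lambda^4\varepsilon)$ is attainable for every $\delta$. If $T\le T_*/A$ with $A\ge1$, then even for $\delta=0$ every $B$-bounded algorithm has worst-case error*

$$
\gtrsim\ \frac{\varepsilon\,\min\{A^{2/3},\sqrt n\}}{\log^2(2n\tau T)}.
$$

**Remark 3.** For $n\le LD^2/\varepsilon$, local steps save a factor $\sqrt{LD^2/(n\varepsilon)}$ in rounds over minibatching at the same sample cost, up to logarithms. In Euclidean geometry, $\sqrt{LD^2/\varepsilon}$ rounds suffice for every $n$. Here the required number grows like $\sqrt n$, even when all workers have the same data distribution.

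## 4 Conclusion and Discussions

For convex problems in the geometry of sign methods, local steps and linear speedup are compatible, and (2) describes their tradeoff up to logarithms. The method that attains it lets workers react to gradient changes above their own noise level and leaves smaller changes to the global step.

Our results do not cover nonconvex losses or the specific update of Yu et al. (2024). The method needs the noise levels $\sigma_j$, and we have not optimized its constants or logarithms. Adapting to unknown noise levels and finding the corresponding stochastic rate for the spectral norm are natural next questions.

## References

- B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*, 2013.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
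- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- L. Balles, F. Pedregosa, N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.
- M. Beiglböck, P. Siorpaes. Pathwise versions of the Burkholder–Davis–Gundy inequality. *Bernoulli*, 2015.
- J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
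- G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM J. Optim.*, 2016.
- K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. Stich, Z. Cheng, N. Joshi, N. Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667, 2024.
- K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
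- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
- B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*, 2020.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- S. Yu, D. Zhou, C. Xie, A. Xu, Z. Zhang, X. Liu, S. Kar. Distributed sign momentum with local steps for training Transformers. arXiv:2411.17866, 2024.

## Appendix A. Proof of Theorem 1

### A.1 Preliminaries

We write $\operatorname{avg}_k$ for the mean over $k=1,\dots,K$ and $\operatorname{avg}_i$ for the mean over workers. For a scalar sequence $u_0,\dots,u_R$, let

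$$
Q(u):=\Big(\sum_{t=1}^R(u_t-u_{t-1})^2\Big)^{1/2}.
$$

For a vector sequence, $Q(u)$ is the sum of this quantity over the coordinates. In both cases $Q$ is a seminorm.

Let $g^{(i)}_{t,k}:=\nabla f_i(x^{(i)}_{t,k-1})$, $\bar g^{(i)}_t:=\operatorname{avg}_kg^{(i)}_{t,k}$ and $\bar g^{(i)}_0:=\nabla f_i(y)$. Any two gradients of $f_i$ in $[-481D,481D]^d$ differ by at most $G:=962LD$ in the $\ell_1$ norm. Since $z_t$ is fixed before round $t$, unbiasedness gives

$$
\mathbb E\langle\operatorname{avg}_i\bar g^{(i)}_t,z_t-x_*\rangle=\mathbb E\langle p_t,z_t-x_*\rangle. \tag{5}
$$

Each coordinate of $p_t-\operatorname{avg}_i\bar g_t^{(i)}$ is a mean of $nKJ$ martingale differences, so its second moment is at most $\sigma_j^2/(nKJ)$. Therefore

$$
\mathbb EQ(p)\le\operatorname{avg}_i\mathbb EQ(\bar g^{(i)})+2\sigma\sqrt{\frac{R+1}{nKJ}}. \tag{6}
$$

We also use the standard consequence of Assumption 1,

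$$
f_i(x)\ge f_i(q)+\langle\nabla f_i(q),x-q\rangle+\frac1{2L}\|\nabla f_i(x)-\nabla f_i(q)\|_1^2. \tag{7}
$$

**Lemma 1 (global step).** *For every sequence $p_0,\dots,p_R$,*
$$\sum_{t=1}^R\langle p_t,z_t-x_*\rangle\le5D\,(d\omega+Q(p)).$$

*Proof.* Fix a coordinate. Let $u$ be that coordinate of $x_*$, and put $\Delta_t=p_t-p_{t-1}$. The optimality conditions of the two projections give

$$
p_t(z_t-u)\le\frac{(\hat z_{t-1}-u)^2-(\hat z_t-u)^2}{2\eta_t}+\Delta_t(z_t-\hat z_t)-\frac{(z_t-\hat z_t)^2}{2\eta_t}.
$$

Since $\eta_t$ is nonincreasing, the first terms sum to at most $2D^2/\eta_R\le2Db_R$. The other two terms together are at most

$$
\min\Big\{\frac{D\Delta_t^2}{2b_{t-1}},\,2D|\Delta_t|\Big\}\le\frac{3D\Delta_t^2}{2b_{t-1}+|\Delta_t|}\le3D(b_t-b_{t-1}).
$$

The total for this coordinate is at most $5Db_R$, and $b_R\le\omega+(\sum_t\Delta_t^2)^{1/2}$. Sum over the coordinates. ∎

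**Lemma 2 (medians).** *Let $J$ be odd and $k\le K$. Suppose that at each time $r\le k$, the scalars $\xi^1_r,\dots,\xi^J_r$ are conditionally independent given the past, with conditional mean zero and variance at most $\sigma_j^2$. Let $N^l=\sum_{r\le k}\beta_r\xi^l_r$ with deterministic $\beta_r\in[0,1/K]$. Then*
$$\Pr\big(|\operatorname{median}_lN^l|>4\sigma_j/\sqrt K\big)\le2^{-J}.$$

*Proof.* The case $\sigma_j=0$ is trivial. Let $N^l_r$ denote the partial sums, and fix $I\subseteq[J]$. By conditional independence,
$$\prod_{l\in I}\big((N^l_r)^2+(k-r)\sigma_j^2/K^2\big)$$
is a supermartingale in $r$. Hence $\mathbb E\prod_{l\in I}(N^l)^2\le(\sigma_j^2/K)^{|I|}$. By Markov's inequality, the probability that $|N^l|>4\sigma_j/\sqrt K$ for all $l\in I$ is at most $16^{-|I|}$.

A large median requires this event for some $I$ of size $(J+1)/2$. A union bound gives probability at most $2^J4^{-J}$. ∎

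### A.2 Descent lemma

Fix a worker $i$ and drop its superscript from $g$ and $e$. Define

$$
r_t:=\operatorname{avg}_k\|g_{t,k}-\nabla f_i(x^{(i)}_{t-1})\|_1,\qquad r_t^+:=\operatorname{avg}_k\|g_{t,k}-\nabla f_i(x^{(i)}_t)\|_1,\qquad \epsilon_t:=\frac{2L\rho^2}{tK}\sum_{k=1}^K\frac1k.
$$

Note that $\sum_t\epsilon_t\lesssim\Lambda^2LD^2/K$.

**Lemma 3.** *For any directions $e_{t,k}\in[-1,1]^d$,*

$$
tf_i(x^{(i)}_t)-(t-1)f_i(x^{(i)}_{t-1})-f_i(x_*)\le\langle\bar g_t,z_t-x_*\rangle+\rho\operatorname{avg}_k\langle g_{t,k},e_{t,k}\rangle-\frac{(t-1)r_t^2}{2L}+\epsilon_t, \tag{8}
$$

$$
0\le\rho\operatorname{avg}_k\langle g_{t,k}-\bar g_t,e_{t,k}\rangle-\frac{t(r_t^+)^2}{2L}+\epsilon_t. \tag{9}
$$

*Proof.* Put $q_k=x^{(i)}_{t,k}$, and let $\ell_k$ be the linearization of $f_i$ at $q_{k-1}$. The update can be written as
$$q_k=(1-\tfrac1k)q_{k-1}+\tfrac1k\big(q_0+\tfrac\rho te_{t,k}\big),$$
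and $\|q_k-q_{k-1}\|_\infty\le2\rho/(tk)$. By smoothness,

$$
kf_i(q_k)\le(k-1)f_i(q_{k-1})+\ell_k(q_0)+\frac\rho t\langle g_{t,k},e_{t,k}\rangle+\frac{2L\rho^2}{t^2k}.
$$

Sum over $k$ and multiply by $t/K$:

$$
tf_i(x_t^{(i)})\le\operatorname{avg}_k\big[t\ell_k(q_0)+\rho\langle g_{t,k},e_{t,k}\rangle\big]+\epsilon_t.
$$

Since $\ell_k$ is affine, $t\ell_k(q_0)$ equals each of

$$
(t-1)\ell_k(x^{(i)}_{t-1})+\ell_k(x_*)+\langle g_{t,k},z_t-x_*\rangle
\qquad\text{and}\qquad
t\ell_k(x^{(i)}_t)-\rho\langle g_{t,k},\bar e_t\rangle.
$$

Bound the values of $\ell_k$ by (7), and apply Jensen's inequality to the squared norms. The first expression gives (8). The second gives (9), because $\operatorname{avg}_k\langle g_{t,k},\bar e_t\rangle=\operatorname{avg}_k\langle\bar g_t,e_{t,k}\rangle$. ∎

### A.3 Bounding the quadratic variation

The next lemma is deterministic and concerns one coordinate of one worker. The error caused by the inaccuracy $\theta$ is proportional to the variation of the underlying gradients. In particular, there is no fixed cost per round.

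**Lemma 4.** *Let $\theta\ge0$ and $W_0=w>0$, with $w\ge50\theta$. Let $g_{t,k}$ be arbitrary reals with means $\bar g_t=\operatorname{avg}_kg_{t,k}$, and let $|\bar g_0-m_0|\le\theta$. For $t=1,\dots,R$, suppose that*

$$
c_{t,0}=0,\qquad c_{t,k}=(1-\tfrac1K)c_{t,k-1}+\tfrac1K(g_{t,k}-m_{t-1}),\qquad|\hat c_{t,k}-c_{t,k}|\le\theta,
$$

$$
e_{t,k}=-\mathcal S_{W_{t-1}}(\hat c_{t,k}),\qquad m_t=m_{t-1}-W_{t-1}\bar e_t,\qquad W_t=\max\{W_{t-1},|m_t-m_0|\}.
$$

*Put $V_t=\operatorname{avg}_k|g_{t,k}-\bar g_t|$ and $C_t=\operatorname{avg}_k(g_{t,k}-\bar g_t)e_{t,k}$. Then*

$$
\Big|\sum_t\bar e_t\Big|\le1+\log_2\frac{W_R}{w}, \tag{10}
$$

*and for every $\lambda\in[0,1/32]$,*

$$
\sum_t\big[\operatorname{avg}_k(g_{t,k}-m_0)e_{t,k}+\lambda C_t\big]+\frac{Q(\bar g)}{96}+\frac{W_R}4\le w+\frac{21\theta}{w}\Big(\sum_{t\ge1}V_t+\sum_{t\ge2}|\bar g_t-\bar g_{t-1}|\Big). \tag{11}
$$

*Proof.* **Step 1: one round.** Fix $t$ and omit it from the notation. Write

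$$
W=W_{t-1},\quad a_k=g_k-m_{t-1},\quad \alpha=\operatorname{avg}_ka_k,\quad U=\operatorname{avg}_ka_ke_k=\alpha\bar e+C.
$$

Let $h(u)=\min\{|u|,u^2/W\}$. Let $\alpha'=\alpha$ if $|\alpha|\ge25\theta$, and $\alpha'=0$ otherwise. We claim that

$$
U+\lambda C\le-\frac W2\bar e^2-\frac{h(\alpha')+W\bar e^2}{32}+\frac{21\theta V}{W}. \tag{12}
$$

*Case 1: $|\alpha|<25\theta$ and $V<\theta$.* Unrolling the recursion gives $|c_k-\beta_k\alpha|\le V$, where $\beta_k=1-(1-1/K)^k\in(0,1]$. Hence $|\hat c_k-\beta_k\alpha|<2\theta$.

If $e_k\ne0$, then $|\hat c_k|\ge2\theta+2W|e_k|$ by (3). So $\alpha$ has the sign of $\hat c_k$, and $|\alpha|\ge2W|e_k|$. For every $k$, it follows that $\alpha e_k\le-2We_k^2$ and $|e_k|\le13\theta/W$. Thus

$$
U+\lambda C=\alpha\bar e+(1+\lambda)C\le-2W\bar e^2+14\theta V/W.
$$

Since $\alpha'=0$, this proves (12).

*Case 2: $|\alpha|\ge25\theta$ or $V\ge\theta$.* Define the convex function

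$$
\psi(c)=\max_{|u|\le1}\{cu-Wu^2-2\theta|u|\}.
$$

It satisfies $\psi(0)=0$, $\psi'=\mathcal S_W$ and $c\psi'(c)\ge\psi(c)+W\psi'(c)^2$. From $a_k=(K-1)(c_k-c_{k-1})+c_k$ and convexity,

$$
a_k\psi'(c_k)\ge(K-1)\big(\psi(c_k)-\psi(c_{k-1})\big)+\psi(c_k)+W\psi'(c_k)^2.
$$

Also $\alpha=(1-\frac1K)c_K+\operatorname{avg}_kc_k$, and the weights in this expression sum to at most $2$. Averaging over $k$ and applying Jensen's inequality, with $\psi(0)=0$, gives

$$
\operatorname{avg}_ka_k\psi'(c_k)\ge2\psi(\alpha/2)+W\big(\operatorname{avg}_k\psi'(c_k)\big)^2.
$$

Choosing $u=\operatorname{sign}(\alpha)\min\{1,|\alpha|/(4W)\}$ in the definition of $\psi$ shows that
$$2\psi(\alpha/2)\ge h(\alpha)/8-\theta|\alpha|/W.$$

Next, $|e_k+\psi'(c_k)|\le\theta/(2W)$ and $\operatorname{avg}_k|a_k|\le|\alpha|+V$. The inequality $(u+v)^2\le\frac43u^2+4v^2$ gives
$$W\big(\operatorname{avg}_k\psi'(c_k)\big)^2\ge\tfrac34W\bar e^2-\tfrac34\theta^2/W.$$
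Combining these estimates,

$$
U\le-\frac{h(\alpha)}8-\frac34W\bar e^2+\frac\theta W\Big(\frac32|\alpha|+\frac V2+\frac34\theta\Big).
$$

We have $\frac{3\theta|\alpha|}{2W}\le\frac{h(\alpha)}{32}+\frac{18\theta^2}W$. For $|\alpha|\le W$ this is the AM–GM inequality, and otherwise it follows from $W\ge50\theta$.

The terms in $\theta^2$ now total at most $19\theta^2/W$. This is at most $h(\alpha)/32$ if $|\alpha|\ge25\theta$, and at most $19\theta V/W$ if $V\ge\theta$. In either case,

$$
U\le-\frac{h(\alpha)}{16}-\frac34W\bar e^2+\frac{20\theta V}W.
$$

Finally, $U+\lambda C=(1+\lambda)U-\lambda\alpha\bar e$ and $|\alpha\bar e|\le h(\alpha)+W\bar e^2$. This proves (12).

**Step 2: summing over rounds.** Put

$$
y_t=\frac{m_t-m_0}{W_t}\in[-1,1],\qquad\tilde y_t=y_{t-1}-\bar e_t,\qquad o_t=(|\tilde y_t|-1)_+\in[0,1].
$$

Then $W_t=W_{t-1}(1+o_t)$, and $y_t$ is $\tilde y_t$ clipped to $[-1,1]$. Therefore $|\sum_t\bar e_t|\le|y_R|+\sum_to_t$. Since $o_t\le\log_2(1+o_t)$, we obtain (10).

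The same relations give $W_{t-1}\tilde y_t^2\ge W_ty_t^2+W_t-W_{t-1}$. Hence

$$
(m_{t-1}-m_0)\bar e_t-\frac{W_{t-1}}2\bar e_t^2=\frac{W_{t-1}}2(y_{t-1}^2-\tilde y_t^2)\le\frac{W_{t-1}y_{t-1}^2-W_ty_t^2}2-\frac{W_t-W_{t-1}}2.
$$

Add this to (12) and sum over $t$, using $y_0=0$. Let $\Gamma=\sum_t\big(h_t(\alpha_t')+W_{t-1}\bar e_t^2\big)$, where $h_t$ is the function $h$ of round $t$. We get

$$
\sum_t\big[\operatorname{avg}_k(g_{t,k}-m_0)e_{t,k}+\lambda C_t\big]\le-\frac\Gamma{32}-\frac{W_R-w}2+\frac{21\theta}w\sum_tV_t. \tag{13}
$$

**Step 3: the quadratic variation.** Let $\Delta_t=\bar g_t-\bar g_{t-1}$. Then $\Delta_1=\alpha_1+m_0-\bar g_0$, and $\Delta_t=\alpha_t-\alpha_{t-1}-W_{t-2}\bar e_{t-1}$ for $t\ge2$. Consequently,

$$
|\Delta_t|\le|\alpha'_t|+|\alpha'_{t-1}|+W_{t-2}|\bar e_{t-1}|+\min\{|\Delta_t|,50\theta\},
$$

where the second and third terms are absent for $t=1$. We bound the $\ell_2$ norm over $t$ of each term.

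- Splitting according to whether $|\alpha'_t|>W_{t-1}$ gives $\|\alpha'\|_2\le\Gamma+\sqrt{W_R\Gamma}$. This covers each of the first two terms.
- The third term has norm at most $\sqrt{W_R\Gamma}$.
- With $X=\sum_{t\ge2}|\Delta_t|$, the last term has norm at most $50\theta+\sqrt{50\theta X}\le2w+13\theta X/w$.

Thus $Q(\bar g)\le3\Gamma+3W_R+2w+13\theta X/w$. Dividing by $96$ and adding (13) gives (11). ∎

### A.4 Proof of part (a)

Here $\bar g^{(i)}_t=\nabla f_i(x_t)$. Convexity gives
$$tf(x_t)-(t-1)f(x_{t-1})-f_*\le\langle\nabla f(x_t),z_t-x_*\rangle.$$
Since $\|x_t-x_{t-1}\|_\infty\le2D/t$, we have
$$Q(\bar g^{(i)})\le\sum_t\|\bar g^{(i)}_t-\bar g^{(i)}_{t-1}\|_1\lesssim\Lambda LD.$$
Sum over $t$, apply (5), Lemma 1 and (6), and divide by $R\ge T/2$. ∎

### A.5 Proof of part (b)

Consider one phase and condition on its input $y$. For each worker, define

$$
Z_i:=R\big(f_i(x_R)-f_i(x_*)\big)-\sum_t\langle\bar g^{(i)}_t,z_t-x_*\rangle+5DQ(\bar g^{(i)}).
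$$

By (5), Lemma 1 and (6),

$$
R\,\mathbb E[f(x_R)-f_*]\le\operatorname{avg}_i\mathbb EZ_i+5Dd\omega+10\sigma D\sqrt{\frac{R+1}{nKJ}}. \tag{14}
$$

**Inaccurate medians.** Call worker $i$ *accurate* if, in every coordinate $j$, two conditions hold. First, $m_0^{(i)}$ is within $\theta_j$ of $\nabla f_i(y)$. Second, every median of its momentum buffers is within $\theta_j$ of the value $c_{t,k}$ formed from the true gradients. At most $2d\tau T$ medians are involved. By Lemma 2, the worker is inaccurate with probability at most $T^{-2}$.

Since $x_R=\frac1R\sum_tz_t$, convexity gives
$$R\big(f_i(x_R)-f_i(x_*)\big)\le\sum_t\langle\nabla f_i(x_R),z_t-x_*\rangle.$$
So $Z_i\le7DGR$ always holds, and the inaccurate event contributes $O(LD^2/T)$ to $\mathbb EZ_i$.

**Accurate medians.** Now suppose that worker $i$ is accurate. Since $s\le1$, we have $\kappa\ge50$, and Lemma 4 applies in every coordinate.

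By (11) with $\lambda=0$, we have $W_{R,j}\lesssim R(w_j+G)$. Since $w_j\ge\omega$, (10) gives

$$
\|v\|_\infty\lesssim\Lambda D,\qquad\text{where }v:=\rho\sum_t\bar e_t=R\,(x^{(i)}_R-x_R). \tag{15}
$$

The variation terms in (11) satisfy
$$\sum_jV_{t,j}\le2r_t^+,\qquad \|\bar g_t-\bar g_{t-1}\|_1\le r_t+r^+_{t-1}\quad(t\ge2).$$

Add $1/32$ times (9) to (8), and sum over $t$. Apply (11) with $\lambda=1/32$ in each coordinate, using $\rho/96=5D$ and $\theta_j/w_j\le1/\kappa$. Finally, use the convexity bound $Rf_i(x_R)\le Rf_i(x^{(i)}_R)-\langle\nabla f_i(x_R),v\rangle$. The result is

$$
\begin{aligned}
Z_i\le{}&\langle m_0-\nabla f_i(x_R),v\rangle+\rho\|w\|_1+2\sum_t\epsilon_t\\
&+\sum_{t\ge1}\Big[\frac{63\rho\,r_t^+}\kappa-\frac{t(r_t^+)^2}{64L}\Big]+\sum_{t\ge2}\Big[\frac{21\rho\,r_t}\kappa-\frac{(t-1)r_t^2}{2L}\Big].
\end{aligned}
$$

Maximizing each bracket over $r_t^+$ or $r_t$ bounds the second line by $O(\Lambda LD^2/\kappa^2)$. Together with (15),

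$$
Z_i\lesssim\Lambda D\|\nabla f_i(y)-\nabla f_i(x_R)\|_1+(\Lambda+\kappa)D\|\theta\|_1+LD^2\Big(\frac1T+\frac\Lambda{\kappa^2}+\frac{\Lambda^2}K\Big). \tag{16}
$$

**Convergence rate.** We have $J\lesssim\Lambda$ and $KJ\ge\tau/2$, so $\|\theta\|_1\lesssim\sqrt\Lambda\,sLD$. The choice of $\kappa$ ensures that $\kappa s\le50s^{2/3}$ and $\kappa^{-2}\le s^{2/3}+1/T$. Averaging (7) over workers at $q=x_*$ gives
$$\operatorname{avg}_i\|\nabla f_i(x)-\nabla f_i(x_*)\|_1\le\sqrt{2L(f(x)-f_*)}.$$

Write $E=f(y)-f_*$ and $E'=\mathbb Ef(x_R)-f_*$. Then (14), (16) and Jensen's inequality yield

$$
E'\lesssim\mathcal A+\frac{\Lambda D\sqrt L}R\big(\sqrt E+\sqrt{E'}\big),\qquad
\mathcal A:=\Lambda^2LD^2\Big(\frac{s^{2/3}}R+\frac1{R^2}+\frac1{KR}\Big)+\frac{\sigma D}{\sqrt{n\tau R}}.
$$

By the AM–GM inequality, $E'\le E/4+O(\mathcal A)$. The initial gap is at most $LD^2/2$, and $4^{-P}\le T^{-2}$. So the error after $P$ phases is $O(\mathcal A+LD^2/T^2)$.

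The phases use $P(R+1)\le T$ rounds. For $T\ge6$ we have $R\ge T/(3P)\gtrsim T/\Lambda$, and also $K\gtrsim\tau/\Lambda$. Since $s^{2/3}LD^2=(L\sigma^2D^4/\tau)^{1/3}$, part (b) follows. ∎

### A.6 Proof of part (c)

Fix a worker. Let $\tilde g_{t,k}=g_{t,k}+\xi_{t,k}$ be its observed gradients. Let $p^{(i)}_t=\operatorname{avg}_k\tilde g_{t,k}$ and $p_0^{(i)}=0$. Apply Lemma 4 to the *observed* gradients, with $\theta=\lambda=0$. In each coordinate $j$,

$$
\sum_t\operatorname{avg}_k\tilde g_{t,k,j}\,e_{t,k,j}+\frac{Q(p^{(i)}_{\cdot,j})}{96}+\frac{W_{T,j}}4\le w_j. \tag{17}
$$

Replacing $\xi_{t,k}$ by zero changes $e_{t,k,j}$ by at most $|\xi_{t,k,j}|/(2\tau w_j)$, and the resulting value is determined by the past. Hence
$$-\mathbb E[\xi_{t,k,j}\,e_{t,k,j}]\le\frac{\sigma_j^2}{2\tau w_j}.$$

Sum (8) over $t$, average over workers, and take expectations. Apply (5) and Lemma 1. Since $Q(p)\le\operatorname{avg}_iQ(p^{(i)})$, the variation terms cancel against those in (17). This leaves

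$$
\mathbb E\operatorname{avg}_if_i(x^{(i)}_T)-f_*\le\frac1T\Big(5Dd\omega+\rho\|w\|_1+\rho T\sum_j\frac{\sigma_j^2}{2\tau w_j}+\sum_t\epsilon_t\Big)\lesssim\frac{\Lambda^2LD^2}{\tau T}+\frac{\sigma D}{\sqrt{\tau T}}.
$$

The functions $f_i-f$ are $\delta$-Lipschitz in the $\ell_\infty$ norm, and their average at $x_T$ is zero. Therefore

$$
f\big(\operatorname{avg}_ix^{(i)}_T\big)\le\operatorname{avg}_if(x^{(i)}_T)\le\operatorname{avg}_if_i(x^{(i)}_T)+\delta\operatorname{avg}_i\|x^{(i)}_T-x_T\|_\infty.
$$

It remains to bound the offsets. Since $\|\nabla f_i(x_*)\|_1\le\delta\le LD$, all true gradients have norm at most $2G$. By (17),
$$\mathbb EW_{T,j}\le4w_j+4T(2G+\sigma_j).$$
Using $w_j\ge\omega$ and $\sigma_j/w_j\le\sqrt\tau$, we get $\mathbb E\sum_jW_{T,j}/w_j\lesssim d^2\tau T^2$. Now (4), (10) and Jensen's inequality give $\mathbb E\|x^{(i)}_T-x_T\|_\infty\lesssim\Lambda D/T$. This proves part (c). ∎

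### A.7 Choosing the instance

We have $\mathcal N=LD^2\min\{1/T,\ s^{2/3}/T,\ s/\sqrt T\}$. The minimum is attained by the first entry for $s\ge1$, by the second for $T^{-3/2}\le s\le1$, and by the third for $s\le T^{-3/2}$.

The output $0$ has error at most $LD^2/2$, which suffices if $\mathcal R=LD^2$. Assume that $\mathcal R<LD^2$.

If $s<T^{-3/2}$ and $\delta<LD/T$, use (C). In all other cases $\mathcal R\ge LD^2/T^2$, so the output $0$ suffices for $T<6$. For $T\ge6$, let $J\lesssim\Lambda$ be as in (B). Use (A) if $s>1$ or $\tau<J$, and use (B) otherwise. In the last case, $s^{2/3}LD^2/T$ either equals $\mathcal N$ or is at most $LD^2/T^2$. Each choice has error $\lesssim\Lambda^4\mathcal R$. ∎

## Appendix B. Proof of Theorem 2

It suffices to give a hard instance for each of the four summands in (2), truncated at $LD^2$. We draw the instances at random and bound the average error from below, so we may fix the algorithm's random seed.

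A *random direction* $a$ on a block of $m$ coordinates has independent uniform entries $\pm1/m$ on that block and is zero elsewhere. Thus $\|a\|_1=1$. If $x\in[-B,B]^d$ is independent of $a$, Hoeffding's inequality gives

$$
\Pr(|\langle a,x\rangle|>u)\le2\exp\big(-mu^2/(2B^2)\big). \tag{18}
$$

The losses below do not depend on coordinates outside the blocks.

### B.1 A hard family for identical workers

Fix integers $1\le\ell\le N$. Take $M=\lceil N/\ell\rceil\le2N/\ell$ disjoint blocks of $m$ coordinates. Place independent random directions $a_1,\dots,a_N$ on them, at most $\ell$ per block. Set

$$
\nu=\frac D{8N\sqrt\ell},\qquad\Lambda_N=\ln(N+2),\qquad q=1+\frac1{\Lambda_N}.
$$

Define the affine pieces $v_0(x)=-3N\nu$ and $v_r(x)=\langle a_r,x\rangle-r\nu$ for $1\le r\le N$. Every worker has the loss

$$
f(x)=\gamma\max_{\pi}\Big\{\sum_{r=0}^N\pi_rv_r(x)-\frac\nu8\|\pi\|_q^2\Big\},\qquad0<\gamma\le\frac{L\nu}{30\Lambda_N}, \tag{19}
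$$

where $\pi$ ranges over probability vectors.

**Smoothness.** The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994). On $\mathbb R^{N+1}$ we have $\|\cdot\|_q\ge\|\cdot\|_1/\mathrm e$. The penalty in (19) is therefore $\nu/(30\Lambda_N)$-strongly convex with respect to $\|\cdot\|_1$.

It follows that the maximizer $\pi(x)$ is unique and is $(30\Lambda_N/\nu)$-Lipschitz from $\ell_\infty$ to $\ell_1$. Since $\nabla f(x)=\gamma\sum_{r\ge1}\pi_r(x)a_r$, the convex function $f$ is $L$-smooth. Each entry of its gradient has magnitude at most $\gamma/m$.

**Inactive pieces.** On the simplex, all partial derivatives of the penalty lie in $[0,\nu/4]$. Hence

$$
v_{r'}(x)\le v_r(x)-\nu/2\ \text{ for some }r\quad\Longrightarrow\quad\pi_{r'}(x)=0, \tag{20}
$$

because otherwise moving mass from $r'$ to $r$ would increase the objective. Deleting such pieces does not change the gradient at $x$.

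**The minimizer.** Let $x^\circ=-D\operatorname{sign}(\sum_ra_r)$. Suppose that the block of $a_r$ carries $\ell'\le\ell$ directions. Then $\langle a_r,x^\circ\rangle$ is a mean of $m$ independent variables in $[-D,D]$. By symmetry and Khintchine's inequality, their expectation is
$$-\frac D{\ell'}\,\mathbb E|\zeta_1+\dots+\zeta_{\ell'}|\le-\frac D{\sqrt{3\ell}},$$
where the $\zeta$'s are independent uniform signs.

By Hoeffding's inequality, the event
$$\mathcal E=\big\{\langle a_r,x^\circ\rangle\le-D/(2\sqrt\ell)=-4N\nu\ \text{ for all }r\big\}$$
fails with probability at most $N\exp(-cm/\ell)$, for an absolute constant $c>0$. On $\mathcal E$, (20) gives $\pi_0(x^\circ)=1$, so $\nabla f(x^\circ)=0$. Assumption 1 then holds, with $f_*=\gamma(-3N\nu-\nu/8)$. We use only instances in $\mathcal E$.

**Lemma 5.** *Suppose that an algorithm makes at most $n\tau T$ exact gradient queries to (19). Suppose that each query has a prescribed depth in $\{1,\dots,N-1\}$ and depends only on answers of smaller depth. Let the queries and the output $\hat x$ lie in $[-B,B]^d$. If $m\ge C(B/D)^2N^3\log(2n\tau TN)$ for a large absolute constant $C$, then with probability at least $3/4$, the event $\mathcal E$ holds and*

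$$
f(\hat x)-f_*\ge\frac{\gamma D}{8\sqrt\ell}. \tag{21}
$$

*Proof.* Give the output depth $N$. Consider a modified run in which a query of depth $r$ is answered using only the pieces $0,\dots,r$. By induction, a point of depth $r$ in this run depends only on $a_1,\dots,a_{r-1}$.

By (18) and a union bound, with probability at least $3/4$ the event $\mathcal E$ holds and every point $x$ of depth $r$ satisfies $|\langle a_{r'},x\rangle|\le\nu/4$ for all $r'\ge r$. On this event, $v_{r'}(x)\le v_r(x)-\nu/2$ for $r'>r$. By (20), the modified answers are the true ones, so the two runs coincide.

At the output, $v_N(\hat x)\ge-N\nu-\nu/4$, and $f(\hat x)\ge\gamma(v_N(\hat x)-\nu/8)$. Hence $f(\hat x)-f_*\ge\gamma N\nu$, which is (21). ∎

### B.2 The terms $LD^2/(\tau T)$ and $\mathcal N$

**Exact gradients.** Take $\ell=1$ and the largest $\gamma$ allowed in (19). The gap (21) is then $\gtrsim LD^2/(N\Lambda_N)$.

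Give a worker's $k$-th query in round $t$ the depth $(t-1)\tau+k$, and take $N=\tau T+1$. This yields the lower bound $LD^2/(\tau T\log(2\tau T))$, up to a constant.

If all queries of a round are fixed at its start, give them depth $t$ and take $N=T+1$. This proves the first additional claim of Theorem 2.

**Masked gradients.** Assume $s>0$, since otherwise $\mathcal N=0$. Let the oracle return $\tau\chi\nabla f(x)$, where the mask $\chi\sim\operatorname{Bernoulli}(1/\tau)$ is drawn afresh for each query. This oracle is unbiased. It satisfies the variance bounds with $\sigma_j=\gamma\sqrt\tau/m$ on the blocks and $\sigma_j=0$ elsewhere, and these numbers do not depend on the directions. Their sum is $M\gamma\sqrt\tau$, so Assumption 2 holds for

$$
\gamma=\min\Big\{\frac{L\nu}{30\Lambda_N},\ \frac{\sigma\ell}{2N\sqrt\tau}\Big\}.
$$

Let $h=\lceil\log_2(4nT)\rceil$. The probability that a given worker has more than $h$ queries with $\chi=1$ in a given round is at most $1/(h+1)!\le2^{-h}$. With probability at least $3/4$, this happens for no worker and no round.

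Condition on such masks, which are independent of the directions. Answers with $\chi=0$ are zero and carry no information. Give a worker's $k$-th query with $\chi=1$ in round $t$ the depth $(t-1)h+k$, and take $N=hT+1$. By Lemma 5, the error is

$$
\gtrsim\frac{\gamma D}{\sqrt\ell}\gtrsim\frac{LD^2}{\Lambda_N}\min\Big\{\frac1{N\ell},\ \frac{s\sqrt\ell}N\Big\}.
$$

Choose $\ell=\min\{N,\max\{1,\lfloor s^{-2/3}\rfloor\}\}$. There are three cases.

- If $s\ge1$, the minimum equals $1/N$.
- If $N^{-3/2}\le s\le1$, it is at least $s^{2/3}/(\sqrt2N)$.
- If $s\le N^{-3/2}$, it equals $s/\sqrt N$.

Since $N\lesssim T\log(2nT)$ and $\Lambda_N\lesssim\log(2nT)$, the error is $\gtrsim\mathcal N/\log^2(2nT)$.

### B.3 The heterogeneity term

Let $N=T+1$, and take independent random directions $a_1,\dots,a_N$ on disjoint blocks. Put $u_0(x)=D$ and $u_r(x)=\langle a_r,x\rangle$. Set

$$
\nu=\frac D{8N},\qquad\mu=\min\Big\{\frac L4,\frac{\delta N}{2D}\Big\}.
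$$

Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(u)=\mu\min\{u_+,D/(2N)\}$. Worker $i$ has exact gradients of

$$
f_i(x)=\frac1N\sum_{1\le r\le N,\ r\equiv i\ (\mathrm{mod}\ 2)}\phi\big(u_{r-1}(x)-u_r(x)-2\nu\big).
$$

Each $f_i$ is convex and $4\mu$-smooth, and $\|\nabla f_i\|_1\le\mu D/N\le\delta/2$. At the point $D\operatorname{sign}(\sum_ra_r)$, all $u_r$ equal $D$ and $f=0$, which is the minimum. So Assumptions 1–3 hold.

Consider a modified run in which the answers in round $t$ use only the summands with $r\le t$. In this run, a round-$t$ query of worker $i$ depends only on $a_1,\dots,a_t$ if $i\equiv t \pmod 2$, and only on $a_1,\dots,a_{t-1}$ otherwise. In both cases, the query is independent of $a_{r-1}$ and $a_r$ for every omitted summand $r$ of $f_i$. The output is independent of $a_N$.

Take $m$ as in Lemma 5. By (18), with probability at least $3/4$ all these inner products have magnitude at most $\nu$. The omitted summands then have zero gradient, and the modified run is the true run. At the output,

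$$
\frac1N\sum_{r=1}^N(u_{r-1}-u_r-2\nu)\ge\frac{D-\nu}N-2\nu\ge\frac D{2N}.
$$

Each parity class contains at least $n/3$ workers. By Jensen's inequality,

$$
f(\hat x)\ge\frac13\,\phi\Big(\frac D{2N}\Big)=\frac{\mu D^2}{24N^2}\gtrsim\min\Big\{\frac{LD^2}{T^2},\frac{\delta D}T\Big\}.
$$

### B.4 The statistical term

This is the classical two-point argument, and we may assume $\sigma>0$. All workers have the loss $\frac\mu2(x_1-\zeta D)^2$, where $\zeta$ is a uniform sign and
$$\mu=\min\Big\{L,\frac{\sigma}{2D\sqrt{n\tau T}}\Big\}.$$
The oracle adds Gaussian noise of variance $\sigma^2$ to the first coordinate.

The Kullback–Leibler divergence between the two laws of the transcript is at most $n\tau T(2\mu D)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, $\zeta\hat x_1\le0$ with probability at least $1/4$. The error is therefore at least

$$
\frac{\mu D^2}8\gtrsim\min\Big\{LD^2,\frac{\sigma D}{\sqrt{n\tau T}}\Big\}.
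$$

The same argument with $n=1$ proves the second additional claim.

Every construction above uses at most $Nm$ coordinates, which is polynomial in $n,\tau,T$ and $B/D$. This completes the proof of Theorem 2. ∎

## Appendix C. Proof of Corollary 1

Put $H=LD^2/\varepsilon\ge1$. Substituting $\sigma^2D^2=n\tau T\varepsilon^2$ gives

$$
\mathcal N=\varepsilon\min\Big\{\frac HT,\ \Big(\frac{nH}{T^2}\Big)^{1/3},\ \sqrt n\Big\}.
$$

If $T\ge T_*$, then $\mathcal N\le\varepsilon$. Also $T_*\ge\sqrt H$, so $LD^2/T^2\le\varepsilon$. Hence $\mathcal R\le4\varepsilon$, and Theorem 1 gives the first claim.

If $T\le T_*/A$, then $H/T\ge A$ and $nH/T^2\ge A^2$. Hence $\mathcal R\ge\mathcal N\ge\varepsilon\min\{A^{2/3},\sqrt n\}$, and Theorem 2 gives the second claim. ∎
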